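# The Minimal Order of Time-Varying Controllers for Robust Output Regulation of Regular Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least order of a linear error feedback controller that achieves robust output regulation for a regular linear system with finitely many inputs and $p$ outputs. The controller has bounded, possibly time-varying coefficients and no feedthrough. The plant may be unstable. We assume that its essential growth bound is negative, that its unstable modes are controllable and observable, and that the usual nonresonance conditions hold for a cyclic $r$-dimensional exosystem with imaginary spectrum. The least order is then $pr$, the order of the internal model alone, with one exception. If the transfer function is rational and strictly proper and the sum of its poles has nonnegative real part, the least order is $pr+1$. Only the error gain needs to vary, and it can be periodic. We also find the optimal closed-loop decay rate for each order. Scalars are complex, but for real data the controller can be chosen real if the plant has no feedthrough or if $r\ge2$.

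## 1 Introduction

This paper asks how many states a controller needs in order to achieve robust output regulation for a possibly unstable infinite-dimensional system

$$\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+Du(t)\tag{1.1}$$

with $m$ inputs and $p$ outputs. The output must follow a reference signal $y_{ref}$ in the presence of the disturbance $w$, and it must continue to do so when the plant is perturbed. Both signals come from an *exosystem*

$$\dot v(t)=Sv(t),\qquad w(t)=Ev(t),\qquad y_{ref}(t)=-Fv(t)\tag{1.2}$$

on $W=\mathbb C^r$. The controller measures the error $e=y-y_{ref}$ and has the form

$$\dot z(t)=\mathcal G_1(t)z(t)+\mathcal G_2(t)e(t),\qquad u(t)=K(t)z(t).\tag{1.3}$$

Its *order* is the dimension of $z(t)$.

For constant coefficients, the internal model principle of Francis and Wonham [7], extended to regular linear systems in [16], shows that the order is at least $pr$. For exponentially stable plants this bound is attained by low-gain controllers [5, 8, 12, 18]. Paunonen [15] constructed such a minimal controller for regular linear systems on Banach spaces with diagonal exosystems. His design also covers plants that have first been stabilized by static output feedback.

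The known controllers for general unstable plants are larger. The two given in [15] contain a copy of the state space of the plant. Finite-dimensional controllers have been obtained by modal and Galerkin approximation, mainly for parabolic plants [19, 17, 11]; see [14] for recent work on stabilization. In these designs the order must be sufficiently large in a way that depends on the plant. With constant coefficients such a dependence cannot be avoided (Remark 5.3).

Our main result, Theorem 3.1, shows that the dependence essentially disappears once $\mathcal G_2$ may be periodic. Besides nonresonance, we assume only a stabilizability and detectability condition that is necessary for any finite-dimensional controller (1.3) to stabilize the plant. The internal model can then stabilize the plant by itself, however many unstable modes there are, unless the transfer function is rational and strictly proper and the sum of its poles has nonnegative real part. In that case exactly one more state is needed. In particular, if the transfer function is irrational, then $pr$ states suffice, and no larger finite-dimensional controller improves the optimal decay rate. The theorem covers every plant with finitely many inputs and outputs that satisfies the standing assumptions of [15], and it allows nondiagonal exosystems. It is an existence result, and we obtain no bounds for the period, the size of the gain, or the robustness margin.

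The lower bounds come from a version of the internal model principle for arbitrary bounded time-varying coefficients. For the upper bounds we regard $\mathcal G_2(t)$ as a memoryless output feedback for the cascade of the internal model and the plant. Stabilization by such feedback is known in finite dimensions as Brockett's problem [3]. Partial solutions were given by Leonov [10] and by Moreau and Aeyels [13], and delayed feedback was considered in [9]. Here we need a result for arbitrary strongly continuous semigroups, whose stable part may decay much more slowly than the unstable part grows.

Three earlier ideas enter the proof of that result. Leonov [10] stabilizes by moving an unstable subspace into a stable one and then waiting. Artstein and Weiss [1] steer individual states by memoryless output feedback in discrete time. Bochi and Viana [2], following Mañé, lower a sum of Lyapunov exponents by sending one vector from a fast subspace into a slow one. We prove a steering lemma for infinite-dimensional systems and combine it with the last of these arguments.

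Section 2 contains the assumptions. In Section 3 we state the main theorem and prove the lower bounds. Periodic feedback is studied in Section 4, and the controller is constructed in Section 5. Section 6 treats two unstable partial differential equations. A spectral lemma is proved in the Appendix.

## 2 The Plant, the Exosystem and the Time-Varying Controller

All spaces are complex. We write $R(\lambda,A)=(\lambda-A)^{-1}$, and $\operatorname{spr}(M)$ and $\operatorname{spr}_{ess}(M)$ denote the spectral radius and the essential spectral radius of a bounded operator $M$. If $A$ generates a semigroup $T(t)$ on $X$, its growth bound and essential growth bound are

$$\gamma_0(A)=\log\operatorname{spr}(T(1)),\qquad\gamma_{ess}(A)=\log\operatorname{spr}_{ess}(T(1)),$$

with $\gamma_{ess}(A)=-\infty$ if $\dim X<\infty$. An *eigenfunctional* for $\lambda$ is a nonzero $\phi\in X'$ such that $\phi T(t)=e^{\lambda t}\phi$ for all $t\ge0$. We use the following fact [6, Cor. IV.2.11, Thm. V.3.1].

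**(S)** If $\beta>\gamma_{ess}(A)$, the part of $\sigma(A)$ in $\{\operatorname{Re}\lambda\ge\beta\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity. On the complementary spectral subspace the growth bound is less than $\beta$.

The plant (1.1) is a regular linear system [20] on a Banach space $X$, with $U=\mathbb C^m$ and $Y=\mathbb C^p$. Thus $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(X_1,Y)$ are admissible for the semigroup $T(t)$, and in (1.1) the operator $C$ stands for its $\Lambda$-extension $C_\Lambda$. The transfer function

$$P(\lambda)=C_\Lambda R(\lambda,A_{-1})B+D$$

is bounded on a right half-plane and tends to $D$ as $\lambda\to+\infty$.

Eigenfunctionals extend continuously to $X_{-1}$. We call $\lambda$ a *hidden eigenvalue* if it has an eigenvector $x$ with $Cx=0$ or an eigenfunctional $\phi$ with $\phi B=0$. Define

$$\gamma_*=\max\bigl\{\gamma_{ess}(A),\ \sup\{\operatorname{Re}\lambda\mid\lambda\text{ is hidden}\}\bigr\}.$$

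**Assumption 2.1.** *We have $\gamma_*<0$.*

This condition is necessary by Theorem 3.2(i). It follows from the assumption in [15] that $(A,B)$ is exponentially stabilizable and that $A+LC_\Lambda$ generates an exponentially stable semigroup $T_L(t)$ for some $L\in\mathcal L(Y,X)$. Indeed, these properties exclude hidden eigenvalues with $\operatorname{Re}\lambda\ge0$, and $T_L(t)-T(t)$ is compact because $L$ has finite rank (compare (G2) in Section 4).

In (1.2) we have $E\in\mathcal L(W,X)$, $F\in\mathcal L(W,Y)$ and $\sigma(S)=\{i\omega_1,\dots,i\omega_q\}\subset i\mathbb R$. As in [15], the matrix $S$ is *cyclic*, meaning that its eigenvalues have geometric multiplicity one. As $F$ and $v(0)$ vary, the reference signals therefore fill the space

$$\mathcal Y=\{f:\mathbb R\to Y\mid\chi_S(d/dt)f=0\},\qquad\dim\mathcal Y=pr,$$

where $\chi_S$ is the characteristic polynomial of $S$.

**Assumption 2.2.** *For each $k$, the point $i\omega_k$ lies in $\rho(A)$ and $\operatorname{rank}P(i\omega_k)=p$.*

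Fix $\beta_0\in(\gamma_*,0)$. By (S), the set $\Omega=\{\lambda\in\rho(A)\mid\operatorname{Re}\lambda>\beta_0\}$ is a half-plane with finitely many points removed. It is connected and contains $\sigma(S)$.

A *controller of order $N$* is a system (1.3) on $Z=\mathbb C^N$ whose coefficients are bounded and measurable on $[0,\infty)$. Its input-output map on an interval of length $\delta$ has norm $O(\delta)$. The closed loop therefore has unique solutions, with continuous state $x_e=(x,z)$ and with $e\in L^2_{loc}$. On intervals of length one these are bounded in terms of the initial state and the external signals, uniformly in the initial time.

Let $T_e(t,s)$ be the evolution family of the closed loop with $v=0$. Its *growth bound* $\gamma_e$ is the infimum of those $\gamma$ for which $e^{-\gamma(t-s)}\|T_e(t,s)\|$ is bounded over $t\ge s\ge0$.

We call the data *real* if $X$ is the complexification of a real Banach space and $A,B,C,D,S$ commute with conjugation.

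## 3 The Robust Output Regulation Problem and the Minimal Order

We use the problem formulation of [15]. The class $\mathcal O$ of perturbations consists of all $(\tilde A,\tilde B,\tilde C,\tilde D,\tilde E,\tilde F)$ for which the plant is regular, $\sigma(S)\subset\rho(\tilde A)$, and $\tilde E,\tilde F$ are bounded.

**The Robust Output Regulation Problem.** Find a controller with the following properties.

(a) The closed loop is exponentially stable, that is, $\gamma_e<0$.

(b) For all initial states, $e^{\alpha\cdot}e(\cdot)\in L^2(0,\infty;Y)$ for some $\alpha>0$.

(c) Property (b) holds for every perturbation in $\mathcal O$ that preserves (a).

We call $P$ *rational* if it agrees with a rational function on a right half-plane, and hence on $\Omega$. If $P$ is rational and $D=0$, let $(A_0,B_0,C_0)$ be a minimal realization of $P$ and let $n$ be its dimension. Then $\operatorname{tr}A_0$ is the sum of the poles of $P$, counted with multiplicity. Define

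$$\gamma_P=\begin{cases}\dfrac{\operatorname{Re}\operatorname{tr}A_0}{n+pr}&\text{if $P$ is rational and }D=0,\\[2mm]-\infty&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. The least order of a controller solving the robust output regulation problem is $pr$ if $\gamma_P<0$, and $pr+1$ if $\gamma_P\ge0$. Moreover:*

*(i) If $\gamma_P<0$, the infimum of $\gamma_e$ over the solutions of order $pr$ is $\max\{\gamma_*,\gamma_P\}$.*

*(ii) For each $N\ge pr+1$, the infimum of $\gamma_e$ over the solutions of order $N$ is $\gamma_*$.*

*These statements remain true if $\mathcal G_1$ and $K$ are required to be constant and $\mathcal G_2$ to be a periodic trigonometric polynomial. If the data are real and either $D=0$ or $r\ge2$, the controller may in addition be required to be real.*

The proof is completed in Section 5. We begin with the lower bounds.

**Theorem 3.2.** *(i) Every controller satisfies $\gamma_e\ge\gamma_*$.*

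*(ii) Under Assumptions 2.1 and 2.2, a controller that solves the robust output regulation problem has order $N\ge pr$. If $N=pr$, then $\gamma_e\ge\gamma_P$.*

*Proof.* (i) Let $v=0$ and let $\lambda$ be hidden. Either $(e^{\lambda t}x,0)$ is a closed-loop solution for some $x\ne0$, or there is an eigenfunctional with $\phi x(t)=e^{\lambda t}\phi x(0)$ along all solutions. Hence $\gamma_e\ge\operatorname{Re}\lambda$.

Next fix $t$ and take $z(0)=0$. The map $x(0)\mapsto z(\cdot)$ is bounded into $H^1(0,t;Z)$, so $x(0)\mapsto u(\cdot)$ is compact into $L^2(0,t;U)$. The map $x(0)\mapsto x(t)$ is therefore a compact perturbation of $T(t)$. This gives $e^{t\gamma_{ess}(A)}\le\|T_e(t,0)\|$ and proves (i).

(ii) Let $\Theta_tf=f(t+\cdot)$ on $\mathcal Y$. This group is polynomially bounded for $t\in\mathbb R$, and $|\det\Theta_t|=1$. For $w=0$, $y_{ref}=f\in\mathcal Y$ and $x_e(0)=0$, write

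$$x(t)=\mathcal X(t)f,\qquad z(t)=\mathcal Z(t)f,\qquad e(t)=\mathcal E(t)f.$$

Changing $E$ and $F$ does not affect stability. Applying (c) to a basis of $\mathcal Y$, we obtain $e^{\alpha\cdot}\|\mathcal E(\cdot)\|\in L^2(0,\infty)$ for some $\alpha\in(0,-\gamma_e)$. By (a),

$$\|\mathcal X(t)f\|\le M\sum_{k\ge0}e^{-\alpha k}\|f\|_{L^2(t-k-1,t-k)}\le M'\|\Theta_tf\|.\tag{3.1}$$

We claim that there is $\kappa>0$ such that

$$\|\mathcal Z(t)f\|\ge\kappa\|\Theta_tf\|\qquad\text{for all $f\in\mathcal Y$ and all large }t.\tag{3.2}$$

Otherwise there are $t_k\to\infty$ and $f_k$ such that $\Theta_{t_k}f_k\to f\ne0$ and $\mathcal Z(t_k)f_k\to0$. Shift the corresponding solutions so that $t_k$ becomes time zero. Since $\|f_k\|$ is polynomially bounded in $t_k$, the shifted errors tend to zero in $L^2(0,\infty)$. By (1.3), the shifted controller states and inputs tend to zero on bounded intervals.

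The vectors $x_k=\mathcal X(t_k)f_k$ are bounded by (3.1), and it follows that $C_\Lambda T(\cdot)x_k\to f$ in $L^2_{loc}$. These functions are bounded in an exponentially weighted $L^2$-space. Thus $CR(\lambda,A)x_k$ converges to the Laplace transform $\hat f(\lambda)$ for large $\operatorname{Re}\lambda$. The functions $CR(\cdot,A)x_k$ are locally uniformly bounded on $\Omega$, so by Vitali's theorem $\hat f$ has no poles in $\Omega$. But $\hat f$ is strictly proper and rational, with poles only in $\sigma(S)\subset\Omega$. Hence $f=0$, a contradiction. This proves (3.2), and consequently $N\ge pr$.

Now let $N=pr$. For large $t$, (3.2) shows that $|\det\mathcal Z(t)|$ is bounded away from zero and that $\mathcal Z(t)^{-1}$ is polynomially bounded. From $\dot{\mathcal Z}=\mathcal G_1\mathcal Z+\mathcal G_2\mathcal E$ we get

$$\frac d{dt}\log|\det\mathcal Z|=\operatorname{Re}\operatorname{tr}\mathcal G_1+\operatorname{Re}\operatorname{tr}(\mathcal G_2\mathcal E\mathcal Z^{-1}).$$

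The last term is integrable at infinity. Therefore $\int_0^t\operatorname{Re}\operatorname{tr}\mathcal G_1(s)\,ds$ is bounded from below.

We may assume that $P$ is rational and $D=0$. Connect the controller to $(A_0,B_0,C_0)$, and let $\Phi(t)$ be the fundamental matrix of this closed loop. Liouville's formula gives $|\det\Phi(t)|\ge\kappa'e^{t\operatorname{Re}\operatorname{tr}A_0}$, so $\|\Phi(t)\|\ge\kappa''e^{\gamma_Pt}$ with $\kappa''>0$.

Every state $\xi_0$ of the minimal realization is reached from zero by some input. If the same input takes the plant to $x_0$, the two closed loops started at $(\xi_0,z_0)$ and $(x_0,z_0)$ have the same signals $u,y,z$. By observability, the state $\xi(t)$ of the minimal realization is bounded by a constant times the $L^2(t,t+1)$-norms of $u$ and $y$. Hence $\|\Phi(t)\|=O(e^{\gamma t})$ for every $\gamma>\gamma_e$, and $\gamma_e\ge\gamma_P$. ∎

## 4 Stabilization with a Periodic Gain

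In this section the symbols $X,A,T(t),B$ refer to a general system with a bounded input operator. In Section 5 this system will be obtained from the cascade of the controller and the plant.

Let $A$ generate a strongly continuous semigroup $T(t)$ on a Banach space $X\ne\{0\}$, and let $B\in\mathcal L(\mathbb C^N,X)$. The output is described by a continuous linear map $\Psi:X\to L^2_{loc}([0,\infty);Y)$ satisfying $\Psi T(t)x=(\Psi x)(t+\cdot)$. The impulse response is the matrix function $h=\Psi B$, extended by zero to negative times. An input $u\in L^1_{loc}$ produces

$$x(t)=T(t)x_0+\int_0^tT(t-s)Bu(s)\,ds,\qquad y=\Psi x_0+h*u.\tag{4.1}$$

We assume that there is a matrix $h_0$ with

$$\lim_{\delta\downarrow0}\frac1\delta\int_0^\delta\|h(t)-h_0\|\,dt=0.\tag{4.2}$$

The system is *minimal* if $\ker\Psi=\{0\}$ and the vectors $T(t)Bu$ span a dense subspace. For real gains we use the following condition.

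**(R)** The system is real, and the vectors $T(t)Bu$ with $t\ge0$ and $u\in\ker h_0$ span a dense subspace.

Fix a real $\lambda_0>\gamma_0(A)$. The operator $\hat Cx=\int_0^\infty e^{-\lambda_0s}(\Psi x)(s)\,ds$ is bounded, and

$$\hat CT(t)x=e^{\lambda_0t}\int_t^\infty e^{-\lambda_0s}(\Psi x)(s)\,ds.\tag{4.3}$$

Differentiation gives $\Psi x=CT(\cdot)x$ for $x\in\mathcal D(A)$, where $C=\hat C(\lambda_0-A)$. In finite dimensions we therefore have $h_0=CB$.

A *gain of length $\tau>0$* is a function $g\in L^2(0,\tau;\mathbb C^{N\times p})$. In $L^2(0,\tau)$ with weight $e^{-\mu t}$, the map $y\mapsto h*(gy)$ has norm at most $\|e^{-\mu\cdot}h\|_{L^2(0,\tau)}\|g\|_{L^2}$, which is small for large $\mu$. So (4.1) with $u=gy$ has a unique solution, and we define $M_gx_0=x(\tau)$. These operators have the following properties.

**(G1)** For fixed $\tau$, the operator $M_g$ depends continuously in norm on $g\in L^2$.

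**(G2)** $M_g-T(\tau)$ is compact.

**(G3)** Concatenation of gains corresponds to composition of the operators $M_g$.

Property (G1) follows from the contraction estimate, and (G3) from uniqueness. For (G2), approximate the norm-continuous function $T(\cdot)B$ in (4.1) uniformly by step functions.

The growth bound under the periodic extension of $g$ is $\gamma(g)=\tau^{-1}\log\operatorname{spr}(M_g)$.

**Theorem 4.1.** *If the system is minimal and satisfies (4.2), then*

$$\inf_g\gamma(g)=\begin{cases}\gamma_{ess}(A)&\text{if }\dim X=\infty,\\\operatorname{Re}\operatorname{tr}A/\dim X&\text{if $\dim X<\infty$ and }h_0=0,\\-\infty&\text{if $\dim X<\infty$ and }h_0\ne0.\end{cases}$$

*Under (R), the infimum over real gains is the same.*

The proof rests on steering one state into a subspace of finite codimension. An open-loop input can be written as $u=gy$ if the output stays away from zero while the input acts. The next lemma gives the freedom needed to arrange this.

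**Lemma 4.2.** *Assume the system is minimal and $\gamma_0(A)>\gamma_{ess}(A)$. Let $L\in\mathcal L(X,\mathbb C^j)$ with $1\le j<\dim X$, and put $\psi(s)=LT(s)B$.*

*(i) There is $\eta>0$ such that almost every $s>0$ is* good, *in the sense that no matrix $Q$ satisfies $h(s'-s)=Q\psi(s')$ for almost all $s'>s+\eta$.*

*(ii) For every finite nonempty $\mathcal T\subset(0,\infty)$, the points $s_0>\max\mathcal T$ with $h(s_0-s)\ne0$ for all $s\in\mathcal T$ form a set of positive measure.*

*Proof.* (i) Fix $\eta>0$. If $s$ is not good, then $\Psi T(\eta)x=QLT(\cdot+s+\eta)x$ for all $x$ of the form $T(t)Bu$, and by density for all $x\in X$. With $\hat L=LR(\lambda_0,A)$ this gives

$$\hat CT(\eta)=Q\hat LT(s+\eta).\tag{4.4}$$

The set of $s$ for which (4.4) has a solution $Q$ is a countable union of closed sets. Suppose it has positive measure. Then so does its intersection with some interval $[s_*-\eta,s_*]$.

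Let $\mathcal F\subset X'$ be the span of the $j$ components of $\hat LT(s_*+\eta)$. Multiplying (4.4) by $T(s_*-s)$, we see that the components of $\hat CT(t)$ lie in $\mathcal F$ for all $t$ in a set $J\subset[\eta,2\eta]$ of positive measure. By continuity of translation in $L^1$, for every small $\Delta>0$ the set $J$ contains a progression $t_\Delta+l\Delta$, $0\le l\le j$.

Let $\mathcal F_k$ be the span of the components of $\hat CT(t_\Delta+l\Delta)$ for $0\le l<k$. Since

$$\{0\}=\mathcal F_0\subset\dots\subset\mathcal F_{j+1}\subset\mathcal F,$$

we have $\mathcal F_k=\mathcal F_{k+1}$ for some $k\le j$. This space is invariant under the dual of $T(\Delta)$. Hence $\mathcal F$ contains the components of $\hat CT(t_\Delta+l\Delta)$ for all $l\ge0$. Letting $\Delta\to0$ and using that $\mathcal F$ is weak\* closed, we find that it contains the components of $\hat CT(t)$ for all $t\ge2\eta$. Thus

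$$X_\eta=\bigcap_{t\ge2\eta}\ker\hat CT(t)$$

has codimension at most $j$.

If this happened for every $\eta>0$, the intersection of the nested spaces $X_\eta$ would also have codimension at most $j$. By (4.3) that intersection is $\ker\Psi=\{0\}$, which contradicts $j<\dim X$.

(ii) Apply (S) with $\beta=\gamma_0(A)$ and split $h=h_++h_-$ accordingly. By minimality, $h_+$ is a nonzero exponential polynomial whose exponents have real part $\gamma_0(A)$. Put $\ell=\max\mathcal T+1$ and $\nu_k=\|h_+(k+\cdot)\|_{L^2(0,\ell)}$. The translates of $h_+$ span a finite-dimensional space, and $e^{\gamma_0(A)k}/\nu_k$ is polynomially bounded. Hence $h_-(k+\cdot)/\nu_k\to0$ in $L^2(0,\ell)$.

Along a subsequence, $h(k+\cdot)/\nu_k$ therefore converges almost everywhere on $(0,\ell)$ to a nonzero analytic function. For almost every $t\in(\ell-1,\ell)$ there is then a $k$ such that $h(k+t-s)\ne0$ for all $s\in\mathcal T$. Some single $k$ works for a set of $t$ of positive measure. ∎

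**Lemma 4.3.** *In the situation of Lemma 4.2, assume (4.2), let $L$ be surjective, and let $x_0\ne0$. There is a gain $g$ with $LM_gx_0=0$. If (R) holds and $L$ and $x_0$ are real, then $g$ can be chosen real.*

*Proof.* In the real case we first restrict $B$ to $\ker h_0$. The system remains minimal, and now $h_0=0$. We will apply short pulses at times $\tau-s$, where $s$ runs through a finite set $\mathcal T$.

**Step 1°: The times.** Call a finite set $\mathcal T$ *admissible* if its elements are good and the differences of distinct elements are Lebesgue points of $h$. Adding almost any positive number to an admissible set leaves it admissible, and all additions below are made in this way. Call $s\in\mathcal T$ *separated* if no matrix $Q$ satisfies

$$h(s'-s)=Q\psi(s')\qquad\text{for all }s'\in\mathcal T\setminus\{s\}.\tag{4.5}$$

A separated point stays separated when $\mathcal T$ grows.

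Any $s\in\mathcal T$ can be made separated by adding finitely many points of $(s+\eta,\infty)$. Indeed, the solutions of (4.5) form an affine space. If it contains some $Q$, the goodness of $s$ lets us add a point $s'>s+\eta$ at which this $Q$ fails. The affine space then loses a dimension or becomes empty.

The function $\psi$ is continuous, and by minimality its ranges span $\mathbb C^j$. We can therefore start from an admissible set $\mathcal T_0$ with

$$\sum_{s\in\mathcal T_0}\operatorname{ran}\psi(s)=\mathbb C^j.\tag{4.6}$$

Make all points of $\mathcal T_0$ separated. Then do the same for those new points that do not exceed $\max\mathcal T_0$, and repeat. The points added in round $k$ exceed $k\eta$, so the process stops. Finally, use Lemma 4.2(ii) to add a largest point $s_0$ such that $h(s_0-s)\ne0$ for all other $s\in\mathcal T$.

Every $s\ne s_0$ is now separated. For $s\le\max\mathcal T_0$ this holds by construction. For $s>\max\mathcal T_0$, the equations (4.5) with $s'\in\mathcal T_0$ force $Q=0$, and then the equation with $s'=s_0$ fails.

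Let $y_0=\Psi x_0$. Since $y_0\ne0$, we can choose $\tau>s_0$ so that all $\tau-s$, $s\in\mathcal T$, are Lebesgue points of $y_0$ and $y_0(\tau-s_0)\ne0$.

**Step 2°: The amplitudes.** Let $\mathcal A$ be the affine space of all families $(u_s)_{s\in\mathcal T}$ with

$$LT(\tau)x_0+\sum_{s\in\mathcal T}\psi(s)u_s=0.$$

By (4.6) it contains a point with $u_{s_0}=0$. For $\vartheta\in\mathbb C$ define

$$y_s(\vartheta)=y_0(\tau-s)+\sum_{s'\ne s}h(s'-s)u_{s'}+\vartheta h_0u_s.$$

For fixed $s$ and $\vartheta$, this affine function of $(u_{s'})$ does not vanish identically on $\mathcal A$. For $s=s_0$ this is seen by taking $u_{s_0}=0$. For $s\ne s_0$, its linear part would otherwise factor through $(u_{s'})\mapsto\sum\psi(s')u_{s'}$, and (4.5) would have a solution.

An affine space is not a finite union of proper affine subspaces. So we can fix a point of $\mathcal A$, real in the real case, at which $y_s(0)\ne0$ and $y_s(1)\ne0$ for every $s$. Each $y_s(\cdot)$ has at most one zero in $\mathbb C$. Choose a $C^1$-path $\vartheta:[0,1]\to\mathbb C$ from $0$ to $1$ that avoids these zeros. If $h_0=0$, take $\vartheta(\rho)=\rho$.

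**Step 3°: The pulses.** By the Lebesgue point property and Chebyshev's inequality, there are measurable sets $I_\delta\subset[0,1]$ such that, as $\delta\to0$,

$$|I_\delta|\to1,\qquad\max_{s\in\mathcal T}\,\sup_{\rho\in I_\delta}\|y_0(\tau-s+\delta\rho)-y_0(\tau-s)\|\to0.$$

Put $\varphi_\delta(\delta\rho)=\delta^{-1}\vartheta'(\rho)$ for $\rho\in I_\delta$, and $\varphi_\delta=0$ elsewhere. For small $\delta$ the input

$$u(t)=\sum_{s\in\mathcal T}\varphi_\delta(t-\tau+s)u_s^\delta$$

consists of disjoint pulses in $(0,\tau)$. Since $\int\varphi_\delta(t)\psi(s-t)\,dt\to\psi(s)$, condition (4.6) allows us to choose $u_s^\delta\to u_s$ so that $Lx(\tau)=0$ exactly. In the real case these amplitudes can be taken real.

We have $\|\varphi_\delta\|_\infty=O(1/\delta)$. The admissibility of $\mathcal T$ and (4.2) therefore give, uniformly in $\rho\in[0,1]$,

$$(h*\varphi_\delta)(s'-s+\delta\rho)\to h(s'-s)\quad(s'\ne s),\qquad(h*\varphi_\delta)(\delta\rho)\to\vartheta(\rho)h_0.$$

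It follows that

$$\sup_{\rho\in I_\delta}\|y(\tau-s+\delta\rho)-y_s(\vartheta(\rho))\|\to0.$$

For small $\delta$, the norm $\|y(t)\|$ is thus bounded away from zero on the set where $u(t)\ne0$. Define $g(t)=u(t)y(t)^*/\|y(t)\|^2$ on this set and $g(t)=0$ elsewhere. Then $g$ is bounded and $u=gy$, so $LM_gx_0=0$. ∎

For $M\in\mathcal L(X)$ and $c>\operatorname{spr}_{ess}(M)$, list the moduli of the eigenvalues of $M$ that exceed $c$ in decreasing order, with algebraic multiplicity, and continue the list by $c,c,\dots$. Denote this sequence by $\mu_1\ge\mu_2\ge\dots$, and put

$$\pi_k(M,c)=\mu_1\cdots\mu_k.\tag{4.7}$$

*Proof of Theorem 4.1.* The lower bounds follow from (G2) and from Liouville's formula. If $\gamma_0(A)=\gamma_{ess}(A)$, the zero gain attains the bound. Assume from now on that $\gamma_0(A)>\gamma_{ess}(A)$. Under (R) we consider only real gains.

Fix $\beta>\gamma_{ess}(A)$, an integer $d$ with $1\le d\le\dim X$, and a gain $g_0$. By (G2), for a gain $g$ of length $\tau$ we may define

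$$a_k(g)=\tau^{-1}\log\pi_k(M_g,e^{\beta\tau}),\qquad a_0(g)=0.$$

Then $\gamma(g)\le a_1(g)$ and $a_k(g)\ge k\beta$. The gaps

$$\Delta_j(g)=2a_j(g)-a_{j-1}(g)-a_{j+1}(g)=\tau^{-1}\log(\mu_j/\mu_{j+1})$$

are nonnegative.

Suppose $\Delta_j(g)>0$ for some $1\le j<d$. Let $\Pi$ be the spectral projection of $M_g$ for its $j$ eigenvalues of largest modulus. It is real in the real case. Apply Lemma 4.3 with $L=\Pi$ and a nonzero $x_0\in\operatorname{ran}\Pi$. We obtain a gain $g'$ with $\operatorname{rank}(\Pi M_{g'}\Pi)<j$. Let $g_\nu$ consist of $g'$ followed by $\nu$ copies of $g$, so that $M_{g_\nu}=M_g^\nu M_{g'}$. Lemma A.1 gives

$$\limsup_{\nu\to\infty}a_k(g_\nu)\le a_k(g)\ \text{ for all }k,\qquad\limsup_{\nu\to\infty}a_j(g_\nu)\le a_j(g)-\tfrac12\Delta_j(g).\tag{4.8}$$

Take the closure in $\mathbb R^d$ of the set of all vectors $(a_k(g))_{k=1}^d$. Let $\mathcal K$ consist of its points $b$ with $b_k\le a_k(g_0)$ for all $k$. This set is nonempty and compact. Choose $b\in\mathcal K$ minimizing $b_1+\dots+b_d$, and put $b_0=0$.

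Suppose $\Delta=2b_j-b_{j-1}-b_{j+1}>0$ for some $1\le j<d$. Apply (4.8) to gains whose vectors converge to $b$, and pass to a limit point. This yields $b'\in\mathcal K$ with $b_k'\le b_k$ for all $k$ and $b_j'\le b_j-\Delta/2$, contrary to the choice of $b$. All gaps of $b$ therefore vanish, so $b_1=b_d/d$. Consequently

$$\inf_g\gamma(g)\le a_d(g_0)/d.\tag{4.9}$$

If $\dim X=\infty$, take $g_0=0$ and let $d\to\infty$. The right side of (4.9) tends to $\beta$, which was an arbitrary number above $\gamma_{ess}(A)$.

If $\dim X<\infty$, take $d=\dim X$ and the constant gain $g_0=-\kappa h_0^*$ with $\kappa>0$. Choose $\beta$ below the real parts of all eigenvalues of $A+Bg_0C$. Then $a_d(g_0)=\operatorname{Re}\operatorname{tr}A-\kappa\operatorname{tr}(h_0^*h_0)$, and both remaining cases follow. ∎

## 5 The Minimal Robust Controller for Unstable Systems

We return to the plant (1.1). The following lemma says when constant matrices $\mathcal G_1$ and $K$ can be completed to a stabilizing controller.

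**Lemma 5.1.** *Let $\beta>\gamma_*$, let $\mathcal G_1$ and $K$ be constant, and put $G(\lambda)=P(\lambda)KR(\lambda,\mathcal G_1)$. Assume the following.*

*(K1) $\phi BK\ne0$ for every eigenfunctional $\phi$ of the plant whose eigenvalue satisfies $\operatorname{Re}\lambda\ge\beta$.*

*(K2) If $\mathcal G_1z=\lambda z$ with $z\ne0$ and $\operatorname{Re}\lambda\ge\beta$, then $\lambda\in\rho(A)$ and $P(\lambda)Kz\ne0$.*

*(K3) $G$ is irrational, or $DK\ne0$, or $G$ is rational and nonzero and the eigenvalues of its minimal realization have mean real part less than $\beta$.*

*Then $\gamma_e<\beta$ for some periodic trigonometric polynomial $\mathcal G_2$. It can be chosen real if the plant, $\mathcal G_1$ and $K$ are real and either $DK=0$ or $\ker K+\mathcal G_1\ker K=Z$.*

*Proof.* Let $T_a(t)$ be the closed-loop semigroup on $X\times Z$ for $\mathcal G_2=0$. Let $\Psi_a$ map its initial state to the output $y$, and put $B_az=(0,z)$. The closed loop with a periodic $\mathcal G_2$ is the system $(T_a,B_a,\Psi_a)$ under the feedback $\mathcal G_2(t)y$, so $\gamma_e=\gamma(g)$ when $g$ is one period of $\mathcal G_2$.

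The impulse response $h$ of this cascade has Laplace transform $G$. We verify (4.2) with $h_0=DK$. For large $\mu$ and $\lambda=\mu(1+i\xi)$, Plancherel's theorem gives

$$2\pi\mu\int_0^\infty e^{-2\mu t}\|(h(t)-DK)z\|^2dt=\int_{\mathbb R}\frac{\|(\lambda G(\lambda)-DK)z\|^2}{1+\xi^2}\,d\xi.$$

The function $\lambda G(\lambda)$ is bounded on a half-plane and tends to $DK$ along the real axis. By Vitali's theorem it has the same limit along each ray $\lambda=\mu(1+i\xi)$. The right side therefore tends to zero as $\mu\to\infty$, and (4.2) follows with $\delta=1/\mu$.

Let $X_u=\ker\Psi_a$, and let $X_c$ be the closed span of $X_u$ and the vectors $T_a(t)B_az$. Both spaces are invariant under $T_a(t)$ and under every $M_g$. On $X_u$ and on $(X\times Z)/X_c$, the operator $M_g$ acts as $T_a(\tau)$. On $X_c/X_u$ we obtain a minimal system with impulse response $h$.

The semigroup $T_a(t)$ is a finite-rank perturbation of $T(t)\oplus0$, so its essential growth bound is less than $\beta$. The same holds for the three induced semigroups. To see this, note that outside the essential spectral radius the resolvent of $T_a(1)$ is meromorphic with finite-rank principal parts, and by analytic continuation it preserves every closed invariant subspace there.

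Suppose the growth bound on $X_u$ is at least $\beta$. By (S) there is an eigenvector $(x,z)\in X_u$ with $\operatorname{Re}\lambda\ge\beta$. If $z=0$, then $\lambda$ is hidden, contrary to $\beta>\gamma_*$. If $z\ne0$, then $\mathcal G_1z=\lambda z$, and by (K2) the output is $e^{\lambda t}P(\lambda)Kz\ne0$. This is also a contradiction.

Suppose the growth bound on $(X\times Z)/X_c$ is at least $\beta$. Then $T_a(t)$ has an eigenfunctional with $\operatorname{Re}\lambda\ge\beta$ that vanishes on $X_c$. It has the form $(\phi,0)$, where $\phi$ is an eigenfunctional of the plant and

$$\int_0^te^{\lambda(t-s)}\phi BKe^{\mathcal G_1s}\,ds=0\qquad\text{for all }t.$$

Thus $\phi BK=0$, contrary to (K1).

If $X_c/X_u$ is finite-dimensional, it carries a minimal realization of $G$. In every case, (K3) and Theorem 4.1 give a gain $g$ whose growth bound on $X_c/X_u$ is less than $\beta$. The spectrum of $M_g$ is contained in the union of the spectra of the three induced operators, so $\gamma(g)<\beta$. By (G1) and the upper semicontinuity of the spectral radius, we may replace $g$ by a partial sum of its Fourier series.

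For the last claim we check (R) on $X_c/X_u$. It is clear if $DK=0$. Otherwise let $z\in\ker K\subset\ker h_0$. The input $Ke^{\mathcal G_1\cdot}z$ has $L^2(0,t)$-norm $O(t^{3/2})$, so the derivative of $T_a(t)B_az$ at $t=0$ is $B_a\mathcal G_1z$. The closed invariant subspace generated by $B_a\ker h_0$ thus contains $B_a(\ker K+\mathcal G_1\ker K)=B_aZ$. This gives (R). ∎

We now construct the controller for a given $\beta\in(\gamma_*,0]$. Theorem 5.2 shows that all the choices are possible.

**Step 1°:** Choose $K_0\in\mathbb R^{m\times p}$ with the following properties.

1. Every $P(i\omega_k)K_0$ is invertible.
2. $\phi BK_0\ne0$ for all eigenfunctionals with $\operatorname{Re}\lambda\ge\beta$.
3. If $P$ is irrational, then so is $PK_0$. If $D\ne0$, then $DK_0\ne0$.
4. If $P$ is rational and $D=0$, then $(A_0,B_0K_0)$ is controllable.

For $m=p$ one can take $K_0=I$.

**Step 2°:** Choose a row vector $c$ such that $(c,S)$ is observable, with $c$ real if $S$ is real. The internal model is

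$$Z_0=W\otimes Y,\qquad G_1=S\otimes I_Y,\qquad K_1=c\otimes K_0.$$

If $\beta>\gamma_P$, put $Z=Z_0$, $\mathcal G_1=G_1$ and $K=K_1$.

If $\beta\le\gamma_P$, then $P$ is rational and $D=0$, and we add one state by setting

$$Z=Z_0\times\mathbb C,\qquad\mathcal G_1=\operatorname{diag}(G_1,-\mu),\qquad K=(K_1,k_0).$$

Here $\mu>-\beta$ and $k_0\in\mathbb R^m$ are chosen so that

$$-\mu\in\rho(A_0),\qquad C_0R(-\mu,A_0)B_0k_0\ne0,\qquad\frac{\operatorname{Re}\operatorname{tr}A_0-\mu}{n+pr+1}<\beta.\tag{5.1}$$

**Step 3°:** Choose $\mathcal G_2(\cdot)$ by Lemma 5.1.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold and let $\beta\in(\gamma_*,0]$. The above choices can be made, and the resulting controller solves the robust output regulation problem with $\gamma_e<\beta$. Its order is $pr$ if $\beta>\gamma_P$, and $pr+1$ otherwise. It can be chosen real if the data are real and either $D=0$ or $r\ge2$.*

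*Proof.* Each requirement in Step 1° fails only on a proper algebraic subset of $\mathbb C^{m\times p}$. For the first this follows from Assumption 2.2, and for the third the exceptional sets are proper linear subspaces.

The second requirement involves finitely many eigenvalues, none of them hidden. For each of them, the space of eigenfunctionals has the same dimension as $\ker(\lambda-A)$. This dimension is at most $p$, since $C$ is injective on $\ker(\lambda-A)$. The map $\phi\mapsto\phi B$ is injective on the space of eigenfunctionals, and so is $\phi\mapsto\phi BK_0$ for generic $K_0$. The same argument and the Hautus test handle the fourth requirement. Finitely many proper algebraic sets do not cover $\mathbb R^{m\times p}$, so $K_0$ exists. Condition (5.1) can be met for all large $\mu$ because $P\not\equiv0$.

We next check the hypotheses of Lemma 5.1. Requirement 2 gives (K1). The eigenvectors of $G_1$ are $w_k\otimes y$, where $Sw_k=i\omega_kw_k$, $cw_k\ne0$ and $y\ne0$. Requirement 1 therefore gives (K2). Since

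$$P(\lambda)K_1R(\lambda,G_1)=cR(\lambda,S)\otimes P(\lambda)K_0,$$

requirement 3 gives (K3) unless $P$ is rational and $D=0$. In that case $G$ has the realization

$$\begin{pmatrix}A_0&B_0K\\0&\mathcal G_1\end{pmatrix},\qquad\begin{pmatrix}0\\I\end{pmatrix},\qquad\begin{pmatrix}C_0&0\end{pmatrix}.$$

Here $\sigma(S)\subset\rho(A_0)$, because $P$ has no poles in $\Omega$. By the Hautus test, requirement 4 makes this realization controllable, and requirement 1 and (5.1) make it observable. The mean real part of its eigenvalues is $\gamma_P$ or the fraction in (5.1), according to the case in Step 2°. So (K3) holds.

If $r\ge2$, then $\ker c$ is a nonzero hyperplane, and by observability it is not invariant under $S$. Thus $\ker c+S\ker c=W$ and $\ker K_1+G_1\ker K_1=Z_0$. The extra state is used only when $D=0$. The claim about real controllers now follows from Lemma 5.1.

It remains to prove regulation. Consider a perturbation in $\mathcal O$ for which the closed loop is exponentially stable; the nominal plant is one such case. Since $\sigma(G_1)=\sigma(S)\subset\rho(\tilde A)$, the Sylvester equations

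$$HG_1=\tilde A_{-1}H+\tilde BK_1,\qquad\Sigma S=\tilde A\Sigma+\tilde E$$

can be solved recursively along Jordan chains, with $\operatorname{ran}H\subset\mathcal D(\tilde C_\Lambda)$ and $\operatorname{ran}\Sigma\subset\mathcal D(\tilde A)$. For $z_0\in Z_0$ let $z(t)=e^{G_1t}z_0$, with the extra state equal to zero if it is present. Then $x(t)=Hz(t)+\Sigma v(t)$ solves the plant equation with input $Kz(t)$, and the error is

$$e(t)=C_1e^{G_1t}z_0+(\tilde C\Sigma+\tilde F)e^{St}v(0),\qquad C_1=\tilde C_\Lambda H+\tilde DK_1.$$

Both terms belong to $\mathcal Y$. Whenever $e\equiv0$, the pair $(x,z)$ is a closed-loop solution, whatever $\mathcal G_2(\cdot)$ is.

The map $z_0\mapsto C_1e^{G_1\cdot}z_0$ is injective, since a nonzero vector in its kernel would give a nondecaying closed-loop solution with $v=0$. As $\dim Z_0=\dim\mathcal Y$, it is also surjective. For every $v(0)$ there is thus a closed-loop solution with $e\equiv0$. Any other solution differs from it by a solution $\bar x_e$ with $v=0$, so its error satisfies $\|e\|_{L^2(t,t+1)}\le M\|\bar x_e(t)\|$. Exponential stability gives (b) and (c). ∎

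*Proof of Theorem 3.1.* Theorem 3.2 gives all the lower bounds, and it excludes order $pr$ when $\gamma_P\ge0$. Theorem 5.2 gives the matching upper bounds. Larger orders are obtained by appending decoupled states with sufficiently fast decay. ∎

Sufficiently small bounded perturbations of $A,B,C,D$ preserve the closed-loop stability. Indeed, $T_a(t)$ and $\Psi_a$ on one period, and hence $M_g$, depend continuously in norm on such perturbations.

**Remark 5.3.** No bound in terms of $p$ and $r$ holds for constant coefficients. Let $p=r=1$, $S=0$, and take a minimal realization of

$$P(\lambda)=(\lambda-1)^{-k}(\lambda+2k)^{-1}.$$

By Theorem 3.1 a real periodic controller of order one exists. With a constant controller of order $N$, the closed-loop characteristic polynomial is $(\lambda-1)^k(\lambda+2k)d(\lambda)-b(\lambda)$, where $\deg b<\deg d=N$. If $N<k$, its $N$th derivative vanishes at $\lambda=1$. By the Gauss–Lucas theorem the closed loop is then unstable.

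**Remark 5.4.** The condition for real controllers in Theorem 5.2 cannot simply be omitted. Let $S=0$, $\dot x=2x+u$ and $y=x+u$. Under $\dot u=g(t)y$ we have $\dot x=x+y$ and $\dot y=x+(1+g(t))y$. For every bounded real $g$ the positive quadrant is invariant, and $x(t)\ge e^tx(0)$ there.

## 6 Robust Control of Two Unstable Partial Differential Equations

Consider first the reaction-diffusion equation

$$x_t=x_{\xi\xi}+ax,\qquad x_\xi(0,t)=0,\qquad x_\xi(1,t)=u(t),\qquad y(t)=x(0,t)$$

on $L^2(0,1)$, where $a$ is real and $a\ne k^2\pi^2$ for all integers $k\ge0$. This is a regular linear system with $D=0$ and

$$P(\lambda)=\frac1{\sqrt{\lambda-a}\,\sinh\sqrt{\lambda-a}}.$$

The transfer function is irrational and has no zeros. The semigroup is compact and the eigenvalues are $a-k^2\pi^2$. The eigenfunctions $\cos k\pi\xi$ vanish at neither endpoint, so $\gamma_*=\gamma_P=-\infty$.

By Theorem 3.1, the integral controller $\dot u(t)=g(t)e(t)$ with a suitable real periodic $g$ stabilizes this plant and robustly tracks constant references, at any prescribed nominal decay rate. References of the form $c_0+c_1\cos\pi t+c_2\sin\pi t$ require exactly three states. These orders do not depend on $a$, although the number of unstable modes is unbounded as $a\to\infty$.

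As a second example, consider an unstable scalar system driven through a transport loop,

$$x_t=-x_\xi,\qquad x(0,t)=\kappa x(1,t)+u(t),\qquad\dot y(t)=ay(t)+x(1,t),$$

where $0<\kappa<1$ and $a>0$. Here $D=0$ and $P(\lambda)=(\lambda-a)^{-1}(e^\lambda-\kappa)^{-1}$. The transport semigroup equals $\kappa I$ at time one, so $\gamma_{ess}(A)=\log\kappa$. The only spectral point to the right of $\log\kappa$ is the simple eigenvalue $a$, which is a pole of $P$ and hence not hidden. Thus $\gamma_*=\log\kappa$.

For every real exosystem as in Section 2, a real periodic controller of order $r$ solves the problem with $\gamma_e$ arbitrarily close to $\log\kappa$. This holds however large $a$ is compared with $|\log\kappa|$, and no finite-dimensional controller (1.3) has $\gamma_e<\log\kappa$.

## A Appendix

The following lemma adapts the exterior power argument of [2] to Banach spaces; see [4] for background on Lyapunov exponents. We use the notation (4.7), and write $\mu_k$ and $\pi_k$ for the quantities belonging to $(M,c)$, with $\pi_0=1$.

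**Lemma A.1.** *Let $M,R\in\mathcal L(X)$ and $c>\operatorname{spr}_{ess}(M)$. Assume that $c_\nu=\kappa c^\nu>\operatorname{spr}_{ess}(M^\nu R)$ for some $\kappa>0$ and all $\nu\in\mathbb N$. Then for every $k$,*

$$\limsup_{\nu\to\infty}\pi_k(M^\nu R,c_\nu)^{1/\nu}\le\pi_k.$$

*Suppose in addition that $\mu_j>\mu_{j+1}$, and let $\Pi$ be the spectral projection for the $j$ eigenvalues of $M$ of largest modulus. If $\operatorname{rank}(\Pi R\Pi)<j$, then*

$$\limsup_{\nu\to\infty}\pi_j(M^\nu R,c_\nu)^{1/\nu}\le\pi_j\,(\mu_{j+1}/\mu_j)^{1/2}.$$

*Proof.* For $V\in\mathcal L(X)$ define an operator $V^{[l]}$ on the Banach space of bounded alternating $l$-linear forms on $X$ by

$$(V^{[l]}\alpha)(x_1,\dots,x_l)=\alpha(Vx_1,\dots,Vx_l),\qquad V^{[0]}=1.$$

Then $(V_1V_2)^{[l]}=V_2^{[l]}V_1^{[l]}$, and $V^{[l]}=0$ if $\operatorname{rank}V<l$.

Suppose $x_1,\dots,x_l$ is a basis of a $V$-invariant subspace on which $V$ has determinant $\delta$. By the Hahn–Banach theorem some $\alpha$ satisfies $\alpha(x_1,\dots,x_l)=1$. Evaluating the iterates of $V^{[l]}$ on this form at $(x_1,\dots,x_l)$ gives $|\delta|\le\operatorname{spr}(V^{[l]})$. Applied to the largest eigenvalues of $M^\nu R$, this yields

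$$\pi_k(M^\nu R,c_\nu)\le\max_{0\le l\le k}\operatorname{spr}\bigl((M^\nu R)^{[l]}\bigr)\,c_\nu^{k-l}.\tag{A.1}$$

Split $X$ into the generalized eigenspaces of $M$ for the eigenvalues of modulus greater than $c$, and the complementary spectral subspace, on which the spectral radius is at most $c$. Expand $\alpha(M^\nu x_1,\dots,M^\nu x_l)$ along this splitting. A term vanishes if some generalized eigenspace receives more arguments than its dimension. Hence, for every $\theta>1$,

$$\|(M^\nu)^{[l]}\|=O(\theta^\nu\pi_l^\nu).\tag{A.2}$$

Since $\pi_lc^{k-l}\le\pi_k$, the first claim follows from (A.1).

For the second claim put $\varrho=\mu_{j+1}/\mu_j$ and take $l=j$ in the same expansion. The terms with all arguments in $\operatorname{ran}\Pi$ add up to $(M^\nu\Pi)^{[j]}\alpha$. Every other term has an argument in $\ker\Pi$, so its growth rate is at most $\pi_{j-1}\mu_{j+1}=\pi_j\varrho$. Thus

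$$\|(M^\nu)^{[j]}-(M^\nu\Pi)^{[j]}\|=O(\theta^\nu\pi_j^\nu\varrho^\nu).\tag{A.3}$$

The rank assumption gives

$$(M^\nu\Pi)^{[j]}R^{[j]}(M^\nu\Pi)^{[j]}=(M^\nu\Pi R\Pi M^\nu)^{[j]}=0.$$

Together with (A.2) and (A.3), this implies

$$\operatorname{spr}\bigl((M^\nu R)^{[j]}\bigr)^2\le\bigl\|R^{[j]}(M^\nu)^{[j]}R^{[j]}(M^\nu)^{[j]}\bigr\|=O(\theta^{2\nu}\pi_j^{2\nu}\varrho^\nu).$$

For $l<j$ we have $\pi_lc^{j-l}\le\pi_j\varrho\le\pi_j\varrho^{1/2}$. The second claim now follows from (A.1) by letting $\theta\downarrow1$. ∎
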